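# An Exponential Lower Bound for Maximal Violating Pairs in the Dual Sub-problem of Maximum Entropy Models

Claude

*Autonomous unpublished manuscript*

**Abstract** The dual coordinate descent method of Yu, Huang and Lin for maximum entropy solves a separable sub-problem by repeatedly optimizing a maximal violating pair. This inner loop converges, but they give no rate. We show that, with exact pair updates, it can be exponentially slow however ties are broken. For $n\ge3$ labels and any tolerance $\epsilon\le10^{-5}$, we construct a training set on which one inner loop, reached from the default initial point, needs $\Omega(3^{n/2}\log(1/\epsilon))$ iterations. The set has two contexts, and its numbers have $O(n+\log\log(1/\epsilon))$ bits. Its label counts and the resulting scores are exponentially large. On this family, the order $3^{n/2}$ per digit is attained by a suitable choice of ties after $O(2^n)$ initial iterations. The lower bound also holds for quadratic functions with a diagonal Hessian. In contrast, a shortened update on the same pair needs $O(n)$ iterations per digit on every separable sub-problem of the method.

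## 1 Introduction

Maximum entropy (ME) extends logistic regression to $n$ labels. Given a context $x$ and feature vectors $\boldsymbol f(x,y)$, it assigns label $y\in\{1,\dots,n\}$ the probability

$$\mathcal P_{\boldsymbol w}(y|x)=\frac{\exp(\boldsymbol w^T\boldsymbol f(x,y))}{\sum_{y'}\exp(\boldsymbol w^T\boldsymbol f(x,y'))}.$$

Let $\tilde{\mathcal P}$ be the empirical distribution of $M$ samples with distinct contexts $x_1,\dots,x_l$. Training minimizes the average negative log-likelihood plus $\|\boldsymbol w\|^2/(2\sigma^2)$. The dual problem is

$$\begin{aligned}\min_{\boldsymbol\alpha\ge\boldsymbol 0}\quad&\frac{\|\boldsymbol w(\boldsymbol\alpha)\|^2}{2\sigma^2}+\sum_{i,y}\alpha_{iy}\log\alpha_{iy}\\ \text{subject to}\quad&\sum_y\alpha_{iy}=\tilde{\mathcal P}(x_i),\quad i=1,\dots,l,\end{aligned}\tag{1}$$

where

$$\boldsymbol w(\boldsymbol\alpha)=\sigma^2\sum_{i,y}\big(\tilde{\mathcal P}(x_i,y)-\alpha_{iy}\big)\boldsymbol f(x_i,y).\tag{2}$$

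Building on Memisevic (2006), Yu et al. (2011) solve (1) with two nested loops. The outer loop visits one context at a time. The inner loop optimizes the $n$ variables of that context, two at a time. It selects the variables with the largest and smallest partial derivatives, which form the maximal violating pair of Keerthi et al. (2001).

Yu et al. justify this selection by a property of most ME applications: the feature vectors of different labels are orthogonal. The sub-problem is then separable, so an iteration changes only two partial derivatives. Their Theorem 8 states that the inner loop converges. It is natural to hope that separability makes the iterations few as well as cheap. Without the equality constraint, $n$ exact coordinate updates would solve the sub-problem.

We show that their theorem cannot be strengthened to a bound polynomial in $n$, $\log(1/\epsilon)$ and the bit length of the data, with label counts written in binary. On our training sets, which depend on $n$ and $\epsilon$, the inner loop with exact updates needs $\Omega(3^{n/2})$ iterations per digit of accuracy. Each exact update creates a tie, so the method has many possible runs. The bound covers all of them, including a run chosen with full knowledge of the problem. To our knowledge, this is the first lower bound for maximal violating pairs on separable problems that is exponential in the dimension under every tie-breaking rule.

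Section 2 describes the inner loop and earlier analyses. Section 3 studies an averaging process, and Section 4 realizes that process in ME training. Section 5 gives two nearby methods that avoid the exponential cost, and Section 6 discusses the limits of the results. The main proofs are collected in the appendix. Arithmetic is exact throughout.

## 2 Two-Variable Methods for the Sub-problem

### 2.1 Maximal Violating Pairs

Fix a context $x$ and omit its index. Assume that $\boldsymbol f(x,y)^T\boldsymbol f(x,y')=0$ for $y\ne y'$. If $\alpha_y>0$ are the current variables of this context, their new values solve

$$\begin{aligned}\min_{\boldsymbol z\ge\boldsymbol 0}\quad&h(\boldsymbol z)\equiv\sum_y\Big(z_y\log z_y-v_yz_y+\frac{\kappa_y}{2}(z_y-\alpha_y)^2\Big)\\ \text{subject to}\quad&\sum_yz_y=\tilde{\mathcal P}(x).\end{aligned}\tag{3}$$

Here $v_y=\boldsymbol w(\boldsymbol\alpha)^T\boldsymbol f(x,y)$ is the *score* of label $y$, and $\kappa_y=\sigma^2\|\boldsymbol f(x,y)\|^2$. Let $h^*$ be the optimal value. The partial derivatives and the *violation* are

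$$G_y=\log z_y+1-v_y+\kappa_y(z_y-\alpha_y),\qquad V(\boldsymbol z)\equiv\max_yG_y-\min_yG_y.$$

A positive feasible point is optimal exactly when $V(\boldsymbol z)=0$. Algorithm 1 is Algorithm 6 of Yu et al. (2011) in our notation.

> **Algorithm 1** The maximal violating pair method for (3)
>
> 1. Set $\boldsymbol z\leftarrow\boldsymbol\alpha$.
> 2. While $V(\boldsymbol z)>0$:
>    - Choose $i\in\arg\min_yG_y$ and $k\in\arg\max_yG_y$.
>    - Keeping $z_i+z_k$ fixed, change $z_i$ and $z_k$ so that $G_i=G_k$.

### 2.2 Existing Convergence Results

Equalizing the largest and smallest marginal costs goes back at least to Dafermos and Sparrow (1969). Keerthi et al. (2005) prove convergence of the method for kernel logistic regression. For support vector machines (SVM), rates for gradient-based working sets are given by Chen et al. (2006) and List and Simon (2009).

The closest analysis is that of Ramesh et al. (2023). For smooth functions with one summation constraint, they prove a linear rate for maximal violating pairs and show that it improves on a standard rate for random pairs. Their rate has no explicit dependence on the dimension, but it depends on a condition number. For (3), the curvature $1/z_y$ can be exponential in the scores, so such a rate does not decide whether the inner loop is polynomial.

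Slow examples are known for cyclic coordinate descent. Sun and Ye (2021) show a quadratic gap between cyclic and random orders. Gladin and Ibodova (2026) give two-variable SVM duals with arbitrarily slow convergence. Both constructions rely on off-diagonal Hessian entries, which (3) does not have.

Our construction uses widely separated scales, so that each added component multiplies the length of a run. This general idea is familiar from the examples of Klee and Minty (1972) for the simplex method and Vattani (2011) for $k$-means.

### 2.3 Issues Caused by Ties

Consider the function $\sum_yz_y^2/(2\omega_y)$ under a summation constraint. An exact pair update replaces two partial derivatives by their average with weights $\omega_y$. Take weights $(1,1,\omega)$ with $\omega$ small, and partial derivatives $(0,1,1)$.

If every tie is resolved in favor of label 3, each iteration divides the violation by only $1+\omega$. If labels 1 and 2 are chosen first, two iterations reduce it below $\omega/2$. A slow run may therefore reflect only a poor tie-breaking rule. To obtain a lower bound for the method itself, we must make the labels of small weight unavoidable.

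## 3 A Lower Bound for Weighted Averaging

We use three labels of equal weight, which gain only a constant factor in accuracy whenever two of them meet. Every further label is much lighter than those before it. When a light label is averaged with a heavier one, it lands near the heavier one's position. When the heavier label later moves inward, the light label is left outside, and it must be selected before the heavier labels can meet again. We show that each added label multiplies the number of steps by $2$ or $3/2$.

### 3.1 The Averaging Process

Fix integers $n\ge3$ and $r\ge1$, and set

$$d=r+5,\qquad T=2^nd,\qquad u_3=10^5\,nT6^d,\qquad u_{m+1}=u_m^4.$$

Define

$$\boldsymbol\omega=(1,1,1,1/u_4,\dots,1/u_n),\qquad\boldsymbol c=(1,\,100n,\,10^4n,\,1,\dots,1).\tag{4}$$

Label $y$ has a *position* $p_y$, which initially lies in $[c_y/(2\omega_y),\,2c_y/\omega_y]$. A *step* chooses a label $i$ of smallest position and a label $k$ of largest position. We call them its *low* and *high participants*. Both move to

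$$\frac{a_ip_i+a_kp_k}{a_i+a_k},\qquad\text{where }a_y\in[\omega_y/2,\,2\omega_y].\tag{5}$$

The numbers $a_y$ may change from step to step. This freedom will absorb the nonlinearity of (3). Positions remain positive, the smallest never decreases, and the largest never increases.

We use the following terms.

- The *level* of a step is the larger of its two labels.
- An *$m$-step* is a step of level at most $m$. A 3-step is also called a *base step*.
- For $m\ge4$, the *entry* of $m$ is the first step of level $m$.
- A run is *admissible* if it has at most $T$ steps and at most $d$ base steps.

Lemmas 1–4 concern admissible runs.

### 3.2 Separation of the Scales

**Lemma 1**

*(a) For $m\ge4$, no $(m-1)$-step precedes the entry of $m$. Before that entry, $p_1<\dots<p_m$ with gaps of at least one. The entry joins labels 1 and $m$. Before the first base step,*

$$p_1\le13n,\qquad49n\le p_2\le201n,\qquad4999n\le p_3\le20001n.\tag{6}$$

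*(b) A step of level $m\ge4$ that is not an entry moves the partner of $m$ by at most $12/u_{m-1}^2$.*

See Appendix A.1 for the proof. For $m\ge3$, let

$$e_m\equiv\frac{12T}{u_m^2},\qquad\delta_m\equiv\frac{6^{-d}}{16u_m}.$$

Our parameters give $e_m\le\delta_m/10$ and $\delta_{m+1}\le\delta_m/10$. All labels above $m$ enter before the first $m$-step, so Lemma 1 gives the following *drift bound*:

> After the first $m$-step, the steps of level above $m$ move labels $1,\dots,m$ by a total distance of at most $e_m$.

The next lemma shows that accuracy is governed by the number of base steps. Let $g_j$ be the distance, just after the $j$th base step, from its participants to the other label in $\{1,2,3\}$.

**Lemma 2** *The first base step joins labels 1 and 3, and label 2 is the low participant of the second. Moreover,*

$$798n\le g_1\le20001n,\qquad g_j/6\le g_{j+1}\le5g_j/6.$$

*Whenever exactly $j\ge0$ base steps have been made,*

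$$\max_{y\le3}p_y-\min_{y\le3}p_y\ge4700n\cdot6^{-j},\qquad\max_{y\le3}p_y\le20002n.\tag{7}$$

See Appendix A.2. In particular, the participants of every step are at least $6^{-d}$ apart. In an $m$-step both weights in (5) lie in $[1/(2u_m),2]$, so

$$\text{each participant of an }m\text{-step moves by at least }2\delta_m.\tag{8}$$

### 3.3 The Effect of One More Label

Two labels are *$m$-linked* if an $m$-step has joined them and neither has taken part in an $m$-step since. By the drift bound, their positions differ by at most $e_m$. A label $y\le m$ with no such link is *$m$-single*.

**Lemma 3**

*(a) For $m\ge3$, any two labels in $\{1,\dots,m\}$ that are not $m$-linked are at least $\delta_m$ apart.*

*(b) Let $m\ge4$, and suppose that a step joins $m$ with a low participant $q<m$ at position $\xi$. Until the next step of level $m$, the run follows the phases in Table 1. It starts in phase A if $q$ is $(m-1)$-linked to a label $q'$, and in phase B otherwise. In each phase, the labels in $\{1,\dots,m\}$ that are not listed have positions at least $\xi+\delta_{m-1}-e_m$. The mirror image holds if $q$ is the high participant.*

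Table 1: The phases that follow a step of level $m$.

| Phase | Listed labels | Next $m$-step |
|---|---|---|
| A | $p_{q'}\le\xi-2\delta_m+2e_m$; $q$ and $m$ are within $e_m$ of $\xi$ | An $(m-1)$-step with low participant $q'$, leading to B |
| B | $q$ and $m$ are within $e_m$ of $\xi$ | An $(m-1)$-step with low participant $q$, leading to C, or a step with low participant $m$ |
| C | $m$ is within $e_m$ of $\xi$ | A step with low participant $m$ |

See Appendix A.3. The lemma already shows that at most two $(m-1)$-steps occur between successive steps of level $m$, which gives exponential growth. A parity argument gives the exact factor. Let $t^*$ be the time of the second base step.

**Lemma 4** *Let $m\ge3$. After $t^*$, every $m$-single label takes part in the next $m$-step. If $m$ is even, successive $m$-steps make the number of $m$-single labels alternate between zero and two. If $m$ is odd, there is exactly one, and the single participant is alternately low and high.*

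See Appendix A.4.

### 3.4 The Overall Count

Let $\gamma_3=1$ and $\gamma_m=\rho_m\gamma_{m-1}$, where $\rho_m=2$ for even $m$ and $\rho_m=3/2$ for odd $m$. Thus

$$\gamma_n=\begin{cases}3^{(n-3)/2}&\text{if }n\text{ is odd},\\2\cdot3^{(n-4)/2}&\text{if }n\text{ is even}.\end{cases}$$

**Theorem 1**

*(a) Every admissible run with $j\ge2$ base steps has at least $(j-4)\gamma_n$ steps after $t^*$.*

*(b) Ties can be broken so that the run remains admissible through its $d$th base step, $t^*\le2^n$, and the $j$th base step occurs by time $2^n+(j+2)\gamma_n$ for every $j\le d$.*

See Appendix A.5. A run of length $t\le r\gamma_n\le T$ cannot contain $d$ base steps, because its prefix ending at the $d$th would contradict part (a). Such a run is therefore admissible, and its number of base steps satisfies

$$j\le4+t/\gamma_n.\tag{9}$$

**Corollary 1** *For every $n\ge3$ and $r\ge1$, there are a strictly convex diagonal quadratic in $n$ variables, a summation constraint, and a non-optimal feasible point $\boldsymbol z^0$ such that every run of exact maximal violating pair updates satisfies*

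$$V(\boldsymbol z^t)\ge10^{-4}\,6^{-t/\gamma_n}\,V(\boldsymbol z^0),\qquad0\le t\le r\gamma_n.$$

*Proof.* For $\sum_yz_y^2/(2\omega_y)$ started at $\boldsymbol c$, the partial derivatives follow (5) with $a_y=\omega_y$. Let $\boldsymbol z^0$ be the point just before the first base step of the run in Theorem 1(b). Then $V(\boldsymbol z^0)\le20001n$ by (6). Since $2^n+r\gamma_n\le T$, the argument for (9) applies to any continuation of length $t\le r\gamma_n$. Now use (7) and $4700/(20001\cdot6^4)>10^{-4}$. ∎

## 4 A Lower Bound for Maximum Entropy

The Hessian in Corollary 1 has doubly exponential entries. In ME, the entropy term produces such curvature from data of short description, because the effective weight of label $y$ is roughly proportional to $e^{v_y}$.

### 4.1 The Training Set

We use two scalar contexts and the features $\boldsymbol f(x,y)=x\boldsymbol e_y$, where $\boldsymbol e_y$ is the $y$th unit vector. This is multi-class logistic regression with one input. The first context sets the scores, and the second gives the hard sub-problem. Define

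$$M_2=\sum_yc_y,\qquad C=\frac1{10M_2},\qquad S=\lceil\log u_n\rceil,\qquad M_1=8n\Big(\frac{S^2}{C}+2\Big).$$

The intended scores are $\bar w_y=\log\omega_y-\frac1n\sum_{y'}\log\omega_{y'}$. Let

$$F_y(\boldsymbol w)\equiv\frac SC\,w_y+M_1\frac{e^{w_y/S}}{\sum_{y'}e^{w_{y'}/S}}.\tag{10}$$

Because $|\bar w_y|\le S$, the last fraction is at least $1/(8n)$ at $\bar{\boldsymbol w}$. Hence $F_y(\bar{\boldsymbol w})\ge2$. These numbers sum to the integer $M_1$, so we can round each up or down to obtain positive integers $N_y$ with sum $M_1$.

The training set contains $N_y$ copies of $(x_1,y)$ and $c_y$ copies of $(x_2,y)$, with

$$x_1=1/S,\qquad x_2=1,\qquad M=M_1+M_2,\qquad\sigma^2=CM.$$

Since $S=O(4^n(n+r))$, all these numbers are rationals with $O(n+\log r)$ bits.

### 4.2 The Number of Inner Iterations

Every label occurs with both contexts. The default initial point of Yu et al. (2011, Eq. (51)) is therefore $\alpha_{iy}=\tilde{\mathcal P}(x_i,y)$.

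**Theorem 2** *Let $n\ge3$ and $r\ge1$, and take the training set of Section 4.1. Start from the default point and solve the sub-problem of $x_1$. Let $\boldsymbol z^0,\boldsymbol z^1,\dots$ be the iterates of Algorithm 1 on the ensuing sub-problem of $x_2$.*

*(a) However ties are broken, for $0\le t\le r\gamma_n$,*

$$V(\boldsymbol z^t)\ge10^{-4}\,6^{-t/\gamma_n},\qquad\frac{h(\boldsymbol z^t)-h^*}{\tilde{\mathcal P}(x_2)}\ge10^{-9}\,36^{-t/\gamma_n}.$$

*(b) Ties can be broken so that, for every integer $j$ with $2\le j\le r$, the violation is at most $10^3(5/6)^j$ after $2^n+(j+2)\gamma_n$ iterations.*

*Both parts also hold if the first sub-problem is solved approximately, provided that each component of $\boldsymbol w$ is within $0.05$ of its value after an exact solve.*

See Appendix A.6. With $r=\lceil\log_6(1/\epsilon)\rceil$, part (a) shows that reaching $V\le\epsilon$ takes at least

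$$3^{(n-3)/2}\log_6(10^{-4}/\epsilon)$$

iterations. Part (b) shows that the order of the cost per digit is exact for this family.

## 5 Two Related Methods

Problem (3) is itself easy. It can be solved by a search over one Lagrange multiplier, as is standard in resource allocation (Patriksson, 2008). Here we record two elementary bounds showing that the exponential cost needs both greedy selection and exact updates. We do not claim that their techniques are new.

### 5.1 Shortening the Update

Select a maximal violating pair $(i,k)$ as in Algorithm 1, and let $\mu=(G_i+G_k)/2$. Transfer mass from $z_k$ to $z_i$, but stop as soon as either derivative reaches $\mu$. The iterate stays positive because $G_k\to-\infty$ as $z_k\to0$.

**Theorem 3** *For every instance of (3) and every tie-breaking rule, any $n-1$ consecutive shortened updates multiply the violation by at most $2/3$.*

See Appendix A.7. In Theorem 2 we have $V(\boldsymbol z^0)\le S+2$. With $r=\lceil\log_6(1/\epsilon)\rceil$, the shortened method therefore needs only $O(n^2+n\log(1/\epsilon))$ iterations on that instance.

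### 5.2 Selecting Pairs at Random

We may instead keep exact updates and ignore the gradient in the selection. The next bound uses conformal decompositions, as in Tseng and Yun (2009). Necoara et al. (2017) analyze random pair updates for smooth separable functions.

**Theorem 4** *For every instance of (3), exact updates on independent, uniformly chosen pairs satisfy*

$$\mathbb E\,[h(\boldsymbol z^t)-h^*]\le\Big(1-\frac2{n(n-1)}\Big)^t\,\tilde{\mathcal P}(x)\,V(\boldsymbol z^0).$$

See Appendix A.8. On our instances, random selection is thus exponentially faster than the best run of Algorithm 1.

## 6 Discussion and Conclusions

Table 2 compares the three inner solvers.

Table 2: Iterations per digit for the sub-problem (3).

| Selection | Update | Iterations | Scope |
|---|---|---|---|
| Maximal violating pair, best ties | Exact | $\Theta(3^{n/2})$ | Family and range of Theorem 2, after a start-up period |
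| Maximal violating pair, any ties | Shortened | $O(n)$ | All instances, measured by violation |
| Uniformly random pair | Exact | $O(n^2)$ | All instances, measured by expected objective gap |

The lower bound is a worst-case statement in exact arithmetic. Its scores are exponentially large, and its smallest variables would underflow in ordinary floating-point formats. It does not conflict with the good performance that Yu et al. report on language data. It also concerns solving one sub-problem to a given tolerance, so it does not bound the total work of variants that cap the inner loop.

We have determined the growth rate only for our family. Whether the best tie-breaking has a cost per digit bounded by a function of $n$ on all instances remains open. Theorem 2 shows that any such function must be $\Omega(3^{n/2})$.

## A Appendix

### A.1 Proof of Lemma 1

We use induction on time. Suppose that the assertions about steps hold so far. Then the non-entry steps of level at least four have moved their smaller labels by at most $12T/u_3^2\le1$ in total.

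A label $m\ge4$ that has not entered has moved only in this way. It therefore lies in $[u_m/2-1,\,2u_m+1]$. By (5), its entry moves label 1 by at most

$$\frac{2/u_m}{1/2}\cdot3u_m=12.$$

Entries do not move labels 2 and 3. These bounds give (6) until the first base step.

If $m$ has not entered, there has been no base step and none of $4,\dots,m-1$ has entered. The intervals above then give $p_1<\dots<p_m$ with gaps of at least one. The next step cannot be an $(m-1)$-step. If it has level $m$, it joins 1 and $m$. This extends part (a).

Suppose that the next step has level $m\ge4$ and is not an entry. Just after the entry of $m$, labels $1,\dots,m$ had positions at most $2u_{m-1}+1$. Subsequent $m$-steps have not raised their maximum. Subsequent steps of higher level were not entries, so they raised it by at most one in total. These positions thus lie in $(0,3u_{m-1}]$.

The partner of $m$ has weight at least $1/(2u_{m-1})$. It moves by at most

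$$\frac{2/u_m}{1/(2u_{m-1})}\cdot3u_{m-1}=\frac{12}{u_{m-1}^2}.$$

This extends part (b). ∎

### A.2 Proof of Lemma 2

In a base step, each participant moves between $1/5$ and $4/5$ of the distance separating them. By (6), the first base step joins 1 and 3 at a position in $[999n,\,20001n]$. This gives the bounds on $g_1$, with label 2 below the pair.

Assume that $g_j\ge798n\cdot6^{1-j}$. Since $j\le d$, we have $e_3\le g_j/100$. Until the next base step, the two latest participants stay within $g_j/100$ of each other. The distance from either to the third label stays in $[0.99g_j,\,1.01g_j]$.

The next base step must therefore join the third label to one member of the pair. Consequently,

$$\frac{g_j}6\le\Big(\frac{0.99}5-0.01\Big)g_j\le g_{j+1}\le\Big(\frac{4\cdot1.01}5+0.01\Big)g_j\le\frac{5g_j}6.$$

For $j\ge1$, the first bound in (7) follows from $0.99\cdot798\cdot6>4700$. For $j=0$, it follows from (6). The second bound follows from (6) and the drift bound, because base steps cannot raise the maximum. ∎

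### A.3 Proof of Lemma 3

Part (a) for $m=3$ follows from (6) and Appendix A.2. Let $m\ge4$ and assume part (a) for $m-1$.

We prove part (b) by induction over the steps of level $m$. We also maintain the following assertion: just before each such step, the $m$-links and $(m-1)$-links among labels $1,\dots,m-1$ coincide. This holds before the entry of $m$, when there are no such links.

*Positions just after the step.* We claim that every label below $m$, other than $q$ and $q'$, has position at least $\xi+\delta_{m-1}$. For an entry, this follows from Lemma 1(a) and (6), and $q'$ does not exist.

Otherwise, $q$ was lowest and has moved by at most $e_{m-1}$, by Lemma 1(b). All labels below $m$ therefore have positions at least $\xi-e_{m-1}$. Those not $(m-1)$-linked to $q$ are at distance at least $\delta_{m-1}>e_{m-1}$ from it. This proves the claim.

If $q'$ exists, it was $m$-linked to $q$ before the step, and so was within $e_m$ of it. By (8),

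$$\xi-e_{m-1}\le p_{q'}\le\xi-2\delta_m+e_m.$$

*The phases.* Steps of level above $m$ change these positions by at most $e_m$ in total. This gives the stated bounds in the starting phase. At least one label is unlisted in every phase, since $m\ge4$. Hence the high participant of the next $m$-step is always an unlisted label.

In phase A, $q'$ is strictly lowest among $1,\dots,m$. The next $m$-step is therefore an $(m-1)$-step with low participant $q'$. By (8), both participants finish at a position at least

$$\xi-e_{m-1}-e_m+2\delta_{m-1}\ge\xi+\delta_{m-1}.$$

The run is now in phase B.

In phase B, the low participant is $q$ or $m$. If it is $q$, the same estimate applies and the run enters phase C. In phase C, label $m$ is strictly lowest among $1,\dots,m$. This proves the assertions in Table 1.

The only $(m-1)$-link that the step of level $m$ can break as an $m$-link is $\{q,q'\}$. The step that ends phase A removes it as an $(m-1)$-link too. Thus the two kinds of links among $1,\dots,m-1$ coincide in phases B and C, which completes the inner induction.

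*Separation.* Before the entry of $m$, part (a) follows from Lemma 1(a). Afterwards, consider two labels that are not $m$-linked. If both are below $m$ and are not $(m-1)$-linked, part (a) for $m-1$ applies. Two cases remain.

- In phase A, the pairs $\{q',q\}$ and $\{q',m\}$ are separated by at least $2\delta_m-3e_m\ge\delta_m$.
- Label $m$ and any unlisted label are separated by at least $\delta_{m-1}-2e_m\ge\delta_m$. ∎

### A.4 Proof of Lemma 4

Suppose that $i$ and $k$ are $m$-linked and that $i$ is the low participant of an $m$-step. By Lemma 3(a), all other labels in $\{1,\dots,m\}$ are at least $\delta_m$ above both. Thus $k$ is not the high participant.

By (8), the participants finish at least $2\delta_m-e_m\ge\delta_m$ above $k$. Label $k$ is now lowest among $1,\dots,m$ by a margin of $\delta_m>e_m$, so it is the low participant of the next $m$-step. The same holds on the high side. Hence a label that loses its link takes part in the next $m$-step, on the side where the link was broken.

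By Lemmas 1 and 2, every label in $\{1,\dots,m\}$ has taken part in an $m$-step by time $t^*$. From then on, the single labels are exactly those whose links were broken by the latest $m$-step, and all of them take part in the next one.

If that step has $s$ single participants, its other $2-s$ participants leave $2-s$ new single labels on their own sides. Since the non-single labels form pairs, $s\equiv m\pmod2$. Both conclusions follow. ∎

### A.5 Proof of Theorem 1

Let $T_m$ be the number of $m$-steps after $t^*$. Then $T_3=j-2$.

**Part (a).** Fix $m\ge4$. Each $(m-1)$-step after $t^*$ is made in phase A or phase B of label $m$. Call this its *type*. A *gap* is the interval between two consecutive such steps, and its *size* is the number of steps of level $m$ in it.

By Table 1, a gap can have size zero only if it leads from type A to type B. Two consecutive gaps cannot both have size zero, so

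$$T_m\ge T_{m-1}+\Big\lfloor\frac{T_{m-1}-1}2\Big\rfloor\ge\frac32T_{m-1}-1.\tag{11}$$

Now let $m$ be even. Define the *side of $m$* as the side, low or high, of its partner $q$ in the latest step of level $m$. By Table 1, this side changes at every step of level $m$. By Lemma 4, the side of the $(m-1)$-single participant changes at every $(m-1)$-step.

In a step of type A, the participant on the side of $m$ is $q'$, which is $(m-1)$-linked. In a step of type B it is $q$, which is $(m-1)$-single. Thus a step has type B exactly when the two sides agree. The type is therefore unchanged across a gap exactly when the gap has odd size.

It follows that gaps from A to A and from B to B have size at least one. Gaps from B to A have even, nonzero size, hence size at least two. The gaps from A to B outnumber those from B to A by at most one. Summing the sizes gives

$$T_m\ge2T_{m-1}-2\qquad\text{for even }m.\tag{12}$$

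By (11) and (12), $T_m-2\ge\rho_m(T_{m-1}-2)$ for all $m\ge4$. Hence $T_n-2\ge(j-4)\gamma_n$.

**Part (b).** Call an $m$-linked pair or an $m$-single label an *$m$-cluster*. By Lemmas 1(a) and 3(a) and the drift bound, the $m$-clusters are ordered by position, and their order does not change between $m$-steps.

We define a planned pair $\pi_m$ for each $m$, written with its low member first. Let $\pi_3=(1,3)$ initially. After each base step, choose $\pi_3$ with one member in the lowest 3-cluster and one in the highest. For $m\ge4$, use the following rules and their mirror images.

- Before the entry of $m$, set $\pi_m=(1,m)$.
- In phases A and B, set $\pi_m=\pi_{m-1}$.
- In phase C with $m$ on the low side, let $k$ be the high member of $\pi_{m-1}$. Set $\pi_m=(m,k')$ if $k$ is $(m-1)$-linked to $k'$, and set $\pi_m=(m,k)$ if $k$ is $(m-1)$-single.

The run always performs $\pi_n$. By induction on $m$, the plan $\pi_m$ changes only at $m$-steps. Each $\pi_m$ either has level $m$ or equals $\pi_{m-1}$, so every performed $m$-step equals the current $\pi_m$. In particular, a step of level $m\ge4$ is either an entry or is made in phase C.

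We claim that $\pi_m$ always joins the lowest and highest $m$-clusters. Use induction on $m$. Before the entry of $m$, the claim is Lemma 1(a). In phases B and C, it follows from Table 1 and the agreement of links shown in Appendix A.3.

In phase A, we must also check that $\pi_{m-1}$ contains $q'$ rather than $q$. The preceding step of level $m$ used the third rule, with $q=k'$ and $q'=k$. No $(m-1)$-step has occurred since, so $\pi_{m-1}$ still contains $k$. This proves the claim. Labels that are $n$-linked have equal positions, so $\pi_n$ is a valid step.

It remains to count. Successive steps of level $m$ are separated by at least one $(m-1)$-step. A time interval with $s$ steps of level below $m$ thus has at most $2s+1$ $m$-steps. An initial segment with at most two base steps therefore has length at most $3\cdot2^{n-3}\le2^n$. Likewise, $T_m\le2T_{m-1}+1$.

Let $m\ge5$ be odd, and consider a step of level $m$ after $t^*$ other than the first. The preceding $m$-step has type B and also occurs after $t^*$. It has an $(m-1)$-single participant, so by Lemma 4 it leaves no $(m-1)$-single labels. The step of level $m$ therefore starts phase A, and two $(m-1)$-steps precede the next step of level $m$. Hence

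$$T_m\le\tfrac32T_{m-1}+2\qquad\text{for odd }m.$$

For both parities, $T_m+4\le\rho_m(T_{m-1}+4)$. An admissible run of this kind with $j$ base steps thus has length at most $2^n+(j+2)\gamma_n$. For $j\le d$, this is less than $T$, because $\gamma_n\le2^{n-3}$ and $d\ge6$. The run can therefore be extended admissibly through its $d$th base step. ∎

### A.6 Proof of Theorem 2

We measure the variables in counts, writing $\zeta_y=Mz_y$.

*The first sub-problem.* Initially $\boldsymbol w=\boldsymbol0$. After this sub-problem is solved, (2) gives $w_y=(C/S)(N_y-\zeta_y)$. The optimality condition says that $\log\zeta_y-w_y/S$ is independent of $y$. Since $\sum_y\zeta_y=M_1$, these equations give $F(\boldsymbol w)=\boldsymbol N$.

The map $F$ in (10) is the gradient of a function that is strongly convex with modulus $S/C$. Hence

$$\|\boldsymbol w-\bar{\boldsymbol w}\|\le\frac CS\|\boldsymbol N-F(\bar{\boldsymbol w})\|\le\frac{C\sqrt n}S\le0.05.$$

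Allowing for an approximate solve, the scores at $x_2$ are $v_y=\bar w_y+\eta_y$ with $|\eta_y|\le0.1$.

*The second sub-problem.* Up to a constant independent of $y$ and of the iterate, $G_y=\log p_y$, where

$$p_y=\frac{\zeta_y}{\omega_y}\exp\big(C(\zeta_y-c_y)-\eta_y\big).$$

Both $C\zeta_y$ and $Cc_y$ lie in $[0,0.1]$. On the feasible set we therefore have

$$\omega_y\frac{dp_y}{d\zeta_y}=(1+C\zeta_y)\exp\big(C(\zeta_y-c_y)-\eta_y\big)\in[1/2,\,2].\tag{13}$$

Algorithm 1 selects a smallest and a largest $p_y$, and makes them equal while preserving $\zeta_i+\zeta_k$. By (13) and the mean value theorem, the change in each $\zeta_y$ is $a_y$ times the change in $p_y$, for some $a_y\in[\omega_y/2,2\omega_y]$. The update is thus of the form (5). The initial positions $c_ye^{-\eta_y}/\omega_y$ also lie in the required intervals, so Section 3 applies.

*Part (a).* Let $i$ and $k$ be the lowest and highest of labels $1,2,3$ at time $t\le r\gamma_n$, and let $D=p_k-p_i$. By (7) and (9),

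$$V(\boldsymbol z^t)\ge\log\frac{p_k}{p_i}\ge\frac D{p_k}\ge\frac{4700}{20002}\,6^{-4-t/\gamma_n}\ge10^{-4}\,6^{-t/\gamma_n}.$$

For the objective value, transfer an amount $D/8$ from $\zeta_k$ to $\zeta_i$. This is feasible because (13) gives $\zeta_k\ge p_k/2\ge D/2$. During the transfer, (13) also gives $p_k-p_i\ge D/2$, so $G_k-G_i\ge D/(2\cdot20002n)$. Thus

$$h(\boldsymbol z^t)-h^*\ge\frac{D^2}{16\cdot20002\,nM}\ge\frac{69n}M\,36^{-4-t/\gamma_n}.$$

Dividing by $\tilde{\mathcal P}(x_2)=M_2/M\le10101n/M$ proves the second bound.

*Part (b).* Use the run of Theorem 1(b). Just before the second base step, label 2 is lowest. It has moved by at most one, so all positions are at least $49n$ from then on.

Just before the $j$th base step, its participants are the extremes of all positions. By Appendix A.2, their distance is at most $1.01g_{j-1}$. At that time and afterwards,

$$V\le\frac{1.01\cdot20001n}{49n}\Big(\frac56\Big)^{j-2}\le10^3\Big(\frac56\Big)^j.$$

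Theorem 1(b) gives the stated bound on the time. ∎

### A.7 Proof of Theorem 3

Let the derivatives initially span $[a,a+V]$. A shortened update moves both selected derivatives toward $\mu$ without passing it, so their range never expands. Call a label *outer* if its derivative lies outside $[a+V/3,\,a+2V/3]$.

While the violation exceeds $2V/3$, the smallest derivative is below $a+V/3$ and the largest is above $a+2V/3$. Both selected labels are then outer, and $\mu$ lies in the middle third. The update reduces the number of outer labels by at least one. After $n-1$ such updates, at most one outer label remains, so the violation is at most $2V/3$. ∎

### A.8 Proof of Theorem 4

Let $\boldsymbol z^*$ be optimal. By matching surpluses with deficits, write $\boldsymbol z^*-\boldsymbol z=\sum_s\boldsymbol b^s$. Here each $\boldsymbol b^s$ has sum zero, is supported on a different pair, and agrees in sign with $\boldsymbol z^*-\boldsymbol z$. Each point $\boldsymbol z+\boldsymbol b^s$ is feasible.

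Let $h_y$ be the $y$th term of $h$. If $z_y\ne z_y^*$, the numbers $b_y^s/(z_y^*-z_y)$ are nonnegative and sum to one. Convexity then gives

$$\sum_s\big(h_y(z_y+b_y^s)-h_y(z_y)\big)\le h_y(z_y^*)-h_y(z_y).$$

If $z_y=z_y^*$, both sides vanish. Summing over $y$ shows that the decreases obtained by exact updates, added over all $n(n-1)/2$ pairs, total at least $h(\boldsymbol z)-h^*$. This gives the stated contraction in expectation.

Finally, convexity and the equality constraint give

$$h(\boldsymbol z^0)-h^*\le\nabla h(\boldsymbol z^0)^T(\boldsymbol z^0-\boldsymbol z^*)\le\tilde{\mathcal P}(x)\,V(\boldsymbol z^0).\qquad∎$$
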